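# Performance versus Check Degree for Nonlinear Codes on Graphs: Gallager-Type Bounds without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sason and Wiechman proved a lower bound on the conditional entropy of a binary linear code over a memoryless binary-input output-symmetric channel, in terms of the degrees of its parity checks. We show that this bound holds unchanged for codes defined by arbitrary Boolean checks, provided the checks have full rank, meaning that all syndromes are equally frequent. Without full rank, it holds with an explicit correction. Two further bounds need no rank condition. The first concerns graphs without 4-cycles, with check degree $k\to\infty$, variable degrees subexponential in $k$, and design rate bounded away from one. On these graphs, a bit of design redundancy costs asymptotically at least as much capacity as an isolated parity check of degree $k$. The second concerns arbitrary graphs with $\varepsilon^{-o(1)}$ edges per bit. On these graphs, achieving a fraction $1-\varepsilon$ of capacity requires a maximal check degree with the same leading term as the known lower bound for linear codes.

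## 1 Introduction

Codes on sparse graphs owe their low decoding complexity to the fact that each constraint involves few bits. When the constraints are parity checks, this locality is known to cost a gap to capacity, even under maximum-likelihood (ML) decoding. A message-passing decoder, however, can operate with any Boolean function at a check node. This leads to two questions about transmission over a memoryless binary-input output-symmetric (MBIOS) channel.

*Question 1: For a given distribution of check degrees, can nonlinear checks evade the converse bounds for low-density parity-check (LDPC) codes?*

*Question 2: How large must the degrees of arbitrary constraints be, as a function of the gap to capacity?*

For linear codes, the subject begins with Gallager [3], who bounded the entropy of the syndrome on the binary symmetric channel (BSC). Burshtein *et al.* [4] carried the argument to MBIOS channels by quantizing the output, and Sason and Urbanke [5] deduced a logarithmic lower bound on the parity-check density. Sason and Wiechman removed the quantization ([1, Theorem 2.1], proved in [2]). Their bound on the conditional entropy is the result strengthened here. Sason [6, Lemma 3] later allowed redundant parity checks, with the design rate in place of the rate. All these proofs use the fact that the syndrome of a linear code depends only on the noise. Sharper results are known for random ensembles [7], [8], again of linear codes.

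Nonlinear nodes have been used for lossy compression [9] and for graceful degradation [10]. For lossless compression, Montanari and Mossel [11] showed that they overcome Gallager's bound on sparsity. Linearity is therefore essential in the source-coding version of Question 1.

The closest converse results that we know for nonlinear channel codes concern locally recoverable codes, in which each bit is a fixed function of $k-1$ others. Following Mazumdar, Chandar and Wornell [12], Mazumdar [13] proved that their gap to the capacity $C$ is at least $C^k/k$. The proof passes through the binary erasure channel (BEC), and on other channels it gives a weaker exponent than the bound for linear codes.

In this paper we remove the linearity assumption from the bound of [1].

- Theorem 2.1 answers Question 1 negatively for every full-rank system of Boolean checks, with no loss in the bound. It contains [1, Theorem 2.1] and [6, Lemma 3] as its linear cases.
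- Theorem 2.2 replaces full rank by the absence of 4-cycles. It is stated in terms of the design rate, and its error term decays exponentially in the check degree when the variable degrees are subexponential.
- Theorem 2.3 addresses Question 2 on arbitrary graphs. It loses a factor polynomial in the maximal check degree and the number of edges per redundant bit.

The improvement over [1] lies in the class of codes covered. For linear codes, Theorem 2.1 gives the same numbers as before.

The main device is a randomized syndrome. We corrupt the received word a second time, evaluate each check, and multiply the result by the parity of the added noise on that check. Each resulting bit has exactly the distribution of a linear syndrome bit, whatever the check and the codeword.

Some ingredients are borrowed. The decomposition of the output into sign and magnitude follows [2]. The identity behind the randomized syndrome is the standard inversion of a noise channel by a signed average, as used for example in [15]. The proof of Theorem 2.3 uses the forced variables and random ordering of Paturi, Pudlák and Zane [14], and its erasure part adapts [13].

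Section 2 states the results, and Section 3 treats parallel channels and puncturing. The proofs are in the appendices.

## 2 Results for an MBIOS Channel

The channel inputs are $\pm1$, entropies are in bits, and $h$ is the binary entropy function. We assume $0<C<1$. Let $L$ be the log-likelihood ratio at the channel output, and put
$$t=\tanh\frac{|L|}{2},\qquad g_p=\mathbb E\,t^{2p},\qquad \gamma=\mathbb E\,t\le\sqrt{g_1}<1 .$$
The numbers $g_p$ are those of [1, Eq. (1)]. For $0\le\theta\le1$, define
$$\Phi(\theta)=1-h\Big(\frac{1-\theta}{2}\Big)=\frac1{2\ln2}\sum_{p\ge1}\frac{\theta^{2p}}{p(2p-1)},\qquad\text{so that}\qquad \frac{\theta^2}{2\ln2}\le\Phi(\theta)\le\theta^2. \tag{1}$$
For independent copies $t_1,\dots,t_k$ of $t$, let
$$C_k=\mathbb E\,\Phi(t_1\cdots t_k)=\frac1{2\ln2}\sum_{p\ge1}\frac{g_p^k}{p(2p-1)} .$$
Then $C_1=C\le g_1$, and $C_k$ is the mutual information lost by imposing one parity check on $k$ otherwise uniform bits.

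A *check* is any function $f_c:\{\pm1\}^n\to\{\pm1\}$ that depends only on the coordinates in a set $N_c$. Its degree is $k_c=|N_c|\ge1$. A system $f=(f_1,\dots,f_m)$ defines the code
$$\mathcal C=\{\mathbf x:\ f_c(\mathbf x)=1\text{ for all }c\},$$
which we assume nonempty. Its rate is $R=\frac1n\log_2|\mathcal C|$. The graph of the system joins check $c$ to the bits of $N_c$. Let $\Gamma_k$ be the fraction of checks of degree $k$, and let $\Gamma(x)=\sum_k\Gamma_kx^k$. The transmitted word $\mathbf X$ is uniform on $\mathcal C$, and $\mathbf Y$ is the received sequence.

We call the level sets of $f$ *cosets*, and denote the rate of a largest coset by $R_{\max}$. The system has *full rank* if all $2^m$ cosets have the same size. In that case $R_{\max}=R=1-m/n$. For parity checks, this is the usual notion of full rank.

**Theorem 2.1.** *For every system of $m$ Boolean checks,*
$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge 1-C-\frac mn\left(1-\frac1{2\ln2}\sum_{p\ge1}\frac{\Gamma(g_p)}{p(2p-1)}\right)-(R_{\max}-R). \tag{2}$$
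*In particular, every full-rank system, linear or not, satisfies*
$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge 1-C-(1-R)\left(1-\frac1{2\ln2}\sum_{p\ge1}\frac{\Gamma(g_p)}{p(2p-1)}\right). \tag{3}$$

Inequality (3) is the bound of [1]. Linear codes always have $R_{\max}=R$, so (2) also recovers [6, Lemma 3]. Parity checks on disjoint sets attain equality on every MBIOS channel. The last term of (2) cannot be omitted, since any code can be defined by a single check of degree $n$.

Nonlinear full-rank systems are plentiful. Take a full-rank parity-check matrix with $m$ rows, select $m$ independent columns, and call the other bits information bits. Multiply each parity check by an arbitrary $\pm1$-valued function of the information bits it involves. For each value of the information bits, the selected bits still map bijectively to the syndrome. The new system therefore has full rank, on the same graph.

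**Corollary 2.1.** *Consider full-rank systems, with codewords labelled by $nR>0$ information bits in any one-to-one manner. Under any decoder, the information bit error probability satisfies*
$$h(P_{\rm b})\ge1-\frac CR+\frac{1-R}{R}\sum_k\Gamma_kC_k .$$
*If $P_{\rm b}\to0$ and $R\to(1-\varepsilon)C$ along a sequence of such systems, where $0<\varepsilon<1$, then the average check degree $a_{\rm R}$ satisfies*
$$\liminf a_{\rm R}\ \ge\ \frac{1}{\ln(1/g_1)}\,\ln\left(\frac1{2\ln2}\Big(1+\frac{1-C}{\varepsilon C}\Big)\right).$$

*Proof.* Combine (3) with Fano's inequality $H(\mathbf X|\mathbf Y)\le nRh(P_{\rm b})$. For the second claim, (1) and Jensen's inequality give $\sum_k\Gamma_kC_k\ge g_1^{a_{\rm R}}/(2\ln2)$. ∎

Full rank forces every check to accept exactly half of its local patterns. We now allow any fraction. Suppose that check $c$ accepts a fraction $2^{-r_c}$, and define
$$s_c=\max\{1,r_c\},\qquad R_{\rm d}=1-\frac1n\sum_cr_c .$$
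The *design rate* $R_{\rm d}$ is the rate the code would have if the checks were independent. Write $b\sim c$ when $b\ne c$ and $N_b\cap N_c\ne\emptyset$.

**Theorem 2.2.** *If the graph has no 4-cycles, then for arbitrary Boolean checks,*
$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge R-C+\frac1n\sum_cC_{k_c}\Big(r_c-10s_c^2\sum_{b\sim c}s_b\gamma^{k_b-1}\Big)^{+}, \tag{4}$$
*where $x^+=\max\{x,0\}$. In particular, if all checks have degree $k$ and every bit has degree at most $d$, then*
$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge R-C+\big(1-R_{\rm d}-10k^3d^2\gamma^{k-1}\big)C_k. \tag{5}$$

On such graphs, with $d=e^{o(k)}$, reliable communication therefore requires $C-R\ge(1-R_{\rm d}-o(1))C_k$ as $k\to\infty$. Up to the $o(1)$ term, this is the loss that (3) assigns to parity checks of the same degree and design rate.

The next theorem imposes no structure and uses the actual rate.

**Theorem 2.3.** *Let a code of rate $R<1$ be defined by any number of Boolean checks, each of degree at most $k$. Let $a=\sum_ck_c/(n(1-R))$ be the number of edges per redundant bit. Then*
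$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge R-C+\frac{1-R}{k}\,\max\left\{\frac{g_1^k}{2a^2\ln2},\ C^k\right\}. \tag{6}$$

**Corollary 2.2.** *Consider a sequence of codes defined by checks of degree at most $k$, with block lengths tending to infinity, vanishing block error probability, and rates tending to $(1-\varepsilon)C$. If the graphs have at most $d$ edges per code bit, then*
$$\varepsilon\ge\frac{(1-C)^3}{2C\ln2}\cdot\frac{g_1^k}{kd^2}.$$
*Consequently, if $d=\varepsilon^{-o(1)}$ as $\varepsilon\to0$, then*
$$k\ge(1-o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/g_1)} .$$
*With no restriction on the number of edges, the last inequality holds with $C$ in place of $g_1$.*

*Proof.* By Fano's inequality, the left side of (6) tends to zero. Use $a\le d/(1-R)$ and $\lim(1-R)\ge1-C$, and take logarithms. ∎

We do not know whether the last term of (6) can be replaced by $(1-R)C_k$ for every system. Nor do we know whether the exponent $g_1$ remains valid for an unrestricted number of checks, except on the BEC, where $g_1=C$.

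**Numerical Results.** Theorem 2.1 has no error term for full-rank systems, whereas Theorem 2.2 is useful only at large degrees. Consider a graph without 4-cycles, with variable degree $k/2$ and checks of degree $k$ that each accept half of their patterns. The last term of (4) then falls short of $(1-R_{\rm d})C_k$ by a fraction of at most $10k(k/2-1)\gamma^{k-1}$. Table I lists this fraction for two channels of capacity about one half.

| Channel | $k=20$ | $k=40$ | $k=60$ |
|---|---|---|---|
| BEC, erasure probability 0.5 | $3.4\cdot10^{-3}$ | $1.4\cdot10^{-8}$ | $3.0\cdot10^{-14}$ |
| BSC, crossover probability 0.11 | exceeds 1 | $0.47$ | $7.5\cdot10^{-3}$ |

*Table I. Relative loss in Theorem 2.2 at design rate one half.*

On this BSC, the coefficient of $\ln(1/\varepsilon)$ in Corollary 2.2 is $2.01$. The comparison with the BEC alone gives $1.44$.

## 3 Parallel Channels and Punctured Codes

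Suppose that the bits are sent over independent MBIOS channels, and that the channel of bit $i$ has parameters $C^{(i)}$, $g_{p,i}$ and $\gamma_i$. Put
$$K_c=\frac1{2\ln2}\sum_{p\ge1}\frac{\prod_{i\in N_c}g_{p,i}}{p(2p-1)} .$$

**Theorem 3.1.** *For every system of Boolean checks,*
$$H(\mathbf X|\mathbf Y)\ge\sum_i(1-C^{(i)})-\sum_c(1-K_c)-n(R_{\max}-R). \tag{7}$$
*If the graph has no 4-cycles, then also*
$$H(\mathbf X|\mathbf Y)\ge nR-\sum_iC^{(i)}+\sum_cK_c\Big(r_c-10s_c^2\sum_{b\sim c}s_b\prod_{i\in N_b\setminus N_c}\gamma_i\Big)^+. \tag{8}$$
*Both inequalities hold for every distribution of $\mathbf X$ on $\mathcal C$, with $nR$ replaced by $H(\mathbf X)$.*

Identical channels give (2) and (4). The last assertion extends the bounds to arbitrary subcodes. Puncturing bit $i$ independently with probability $\pi_i$ multiplies each of $C^{(i)}$, $g_{p,i}$ and $\gamma_i$ by $1-\pi_i$. Hence (7) and (8) also apply to nonlinear codes under the intentional and random puncturing models of [1, Section 4].

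## Appendix I: The Randomized Syndrome and the Proof of Theorem 2.1

Replace each output by the sufficient statistic $(B_i,t_i)$. Here $t_i=\tanh(|L_i|/2)$, and $B_i$ is the sign of $L_i$, chosen by a fair coin if $L_i=0$. By channel symmetry, the $t_i$ are independent of each other and of $\mathbf X$. Given $\mathbf t$, we have $\mathbf B=\mathbf X\mathbf Z$, where the signs $Z_i$ are independent of each other and of $\mathbf X$, with means $t_i$. Products of vectors are taken coordinatewise.

For a fixed value of $\mathbf t$, let $D(\mathbf t)=n-H(\mathbf B)$. This is the relative entropy of $\mathbf B$ with respect to the uniform distribution. Since $H(\mathbf B|\mathbf X,\mathbf t)=\sum_i(1-C^{(i)})$,
$$H(\mathbf X|\mathbf Y)=H(\mathbf X)-\sum_iC^{(i)}+\mathbb E\,D(\mathbf t). \tag{9}$$

From now on $\mathbf t$ is fixed, except where we explicitly average over it. Let $\mathbf V$ be a copy of $\mathbf Z$, independent of $(\mathbf X,\mathbf Z)$. For a set $N$ of coordinates, write
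$$\chi_N(\mathbf V)=\prod_{i\in N}V_i,\qquad\theta_N=\prod_{i\in N}t_i,\qquad\theta_c=\theta_{N_c}.$$
By (1), the average of $\Phi(\theta_c)$ over $\mathbf t$ is $K_c$.

**Lemma 1.** *If a real function $F$ depends only on the coordinates in $N$, then for every $\mathbf x$,*
$$\mathbb E\big[F(\mathbf x\mathbf Z\mathbf V)\,\chi_N(\mathbf V)\big]=\theta_NF(\mathbf x).$$

*Proof.* For $u=\pm1$,
$$\mathbb E\big[V_i\,1\{Z_iV_i=u\}\big]=\tfrac12\mathbb E[V_i+uZ_i]=t_i\,1\{u=1\}.$$
Expand the expectation over the values of $(Z_iV_i)_{i\in N}$. By independence, only the all-one value contributes, and its weight is $\theta_N$. ∎

*Proof of (7), and hence of Theorem 2.1.* Define the randomized syndrome by
$$S_c=f_c(\mathbf B\mathbf V)\,\chi_{N_c}(\mathbf V),\qquad c=1,\dots,m.$$
Since $f_c(\mathbf X)=1$, Lemma 1 gives $\mathbb ES_c=\theta_c$. Thus $H(S_c)=1-\Phi(\theta_c)$.

The pair $(\mathbf S,\mathbf V)$ determines the coset containing $\mathbf B\mathbf V$, so it leaves at most $2^{nR_{\max}}$ possibilities for $\mathbf B$. As $\mathbf V$ is independent of $\mathbf B$,
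$$H(\mathbf B)=H(\mathbf B|\mathbf V)\le H(\mathbf S)+H(\mathbf B|\mathbf S,\mathbf V)\le\sum_c\big(1-\Phi(\theta_c)\big)+nR_{\max}.$$
Average over $\mathbf t$ and substitute in (9). ∎

## Appendix II: Proof of Theorem 2.2

Let $\mathbf U$ be uniform on $\{\pm1\}^n$. Nonnegativity of relative entropy gives, for every positive function $\Psi$,
$$D(\mathbf t)\ge\mathbb E\log_2\Psi(\mathbf B)-\log_2\mathbb E\Psi(\mathbf U). \tag{10}$$
We construct one factor of $\Psi$ for each check, and then show that the factors interact weakly. Assume for now that all $t_i<1$.

Fix a check and drop its index. Put
$$q=\frac{1-\theta}2,\qquad\bar q=\frac{1+\theta}{2},\qquad\lambda=\ln\frac{\bar q}{q},\qquad\beta=1-2^{-r}.$$
Let $J=1\{f=-1\}$, and define
$$A_\pm(\mathbf y)=\mathbb E[J(\mathbf y\mathbf V)\mid\chi_N(\mathbf V)=\pm1],\qquad\phi=\bar qA_+-qA_-,\qquad\psi=e^{-s\lambda\phi}.$$
These functions depend only on the coordinates in $N$. Both $A_+$ and $A_-$ take values in $[0,1]$ and have mean $\beta$ at $\mathbf U$. Hence $\phi$ takes values in $[-q,\bar q]$, an interval of length one. Also $\phi(\mathbf y)=\mathbb E[J(\mathbf y\mathbf V)\chi_N(\mathbf V)]$, so Lemma 1 gives
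$$\mathbb E\,\phi(\mathbf x\mathbf Z)=\theta J(\mathbf x)\quad\text{for every }\mathbf x. \tag{11}$$
In particular, $\mathbb E\log_2\psi(\mathbf B)=0$.

**Lemma 2.** $\ \mathbb E\psi(\mathbf U)\le2^{-r\Phi(\theta)}$.

*Proof.* The case $\theta=0$ is trivial, so let $\theta>0$ and write $\Phi=\Phi(\theta)$. Since $2^\Phi=2q^q\bar q^{\bar q}$,
$$u:=e^{-\lambda\bar q}=2q\,2^{-\Phi}\le1,\qquad v:=e^{\lambda q}=2\bar q\,2^{-\Phi}\ge1 .$$
The function $\psi=u^{sA_+}v^{sA_-}$ is convex in $(A_+,A_-)$. An affine upper bound on it therefore needs checking only at the corners of the unit square.

*Case $r\le1$.* Here $s=1$ and $\beta\le\frac12$. We have
$$\psi\le1+(u-1)A_++(v-1)A_- .$$
Three corners give equality, and the corner $(1,1)$ reduces to $(1-u)(v-1)\ge0$. Averaging, and then using concavity of $x\mapsto x^\Phi$, yields
$$\mathbb E\psi(\mathbf U)\le(1-2\beta)+2\beta\,2^{-\Phi}\le(1-\beta)^\Phi=2^{-r\Phi}.$$

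*Case $r>1$.* Here $s=r$, and
$$\psi\le(uv)^r(A_++A_--1)+v^r(1-A_+)+u^r(1-A_-).$$
Again three corners give equality, and $(0,0)$ reduces to $(1-u^r)(v^r-1)\ge0$. Put $w=4q\bar q$, so that $uv\le w2^{-\Phi}$. Averaging gives
$$\mathbb E\psi(\mathbf U)\le(1-2^{1-r})(uv)^r+2^{-r}(u^r+v^r)\le2^{-r\Phi}\big(1+G(r)\big),$$
where
$$G(x)=q^x-2(w/2)^x+\bar q^{\,x}+w^x-1 .$$

It remains to show that $G(r)\le0$. We use Descartes' rule for exponential sums [17, Part V]: the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients ordered by base. Here $q<w/2$, and both $\bar q$ and $w$ lie strictly between $w/2$ and $1$. There are thus three sign changes. Direct substitution gives $G(0)=G'(0)=G(1)=0$, so $G$ has no other zero. Since $G(x)\to-1$ as $x\to\infty$, it is negative on $(1,\infty)$. ∎

**Lemma 3.** *Let $\sum_{i\in N}|\tau_i|\le\sigma\le1$. Let $\mathbf W=(W_i)_{i\in N}$ consist of independent signs with means $t_i\tau_i$. Then*
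$$\mathbb E\psi(\mathbf W)\le e^{5\sigma s^2\theta^2}\,\mathbb E\psi(\mathbf U).$$

*Proof.* The density of $\mathbf W$ with respect to the uniform distribution is at most $e^\sigma$. This proves the claim when $s\theta\ge\frac12$.

Suppose that $s\theta<\frac12$. We can realize $\mathbf W$ as $\mathbf X'\mathbf Z$, where $\mathbf X'$ is independent of $\mathbf Z$ and has independent coordinates with means $\tau_i$. The density of $\mathbf X'$ is at least $\prod_i(1-|\tau_i|)\ge1-\sigma$. Therefore
$$\mathbb E\psi(\mathbf W)\le(1-\sigma)\,\mathbb E\psi(\mathbf U)+\sigma\max_{\mathbf x}\mathbb E\psi(\mathbf x\mathbf Z).$$
By (11), $\phi(\mathbf x\mathbf Z)$ has nonnegative mean, and it lies in an interval of length one. Hoeffding's lemma therefore bounds the maximum by $e^{s^2\lambda^2/8}$. Since $\mathbb E\phi(\mathbf U)=\theta\beta\le\theta$, Jensen's inequality gives $\mathbb E\psi(\mathbf U)\ge e^{-s\lambda\theta}$.

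As $\theta<\frac12$, convexity of $\lambda$ in $\theta$ gives $\lambda\le2\theta\ln3\le2.2\,\theta$. Hence
$$\xi:=\frac{s^2\lambda^2}{8}+s\lambda\theta\le3s^2\theta^2\le\frac34 .$$
On this range $e^\xi-1\le\frac32\xi$, so
$$\frac{\mathbb E\psi(\mathbf W)}{\mathbb E\psi(\mathbf U)}\le1+\sigma(e^\xi-1)\le1+5\sigma s^2\theta^2. \qquad ∎$$

*Proof of (8), and hence of (4).* Define
$$\sigma_c=\sum_{b\sim c}s_b\,\theta_{N_b\setminus N_c},\qquad\mathcal G=\{c:\ 10s_c^2\sigma_c<r_c\},\qquad\Psi=\prod_{c\in\mathcal G}\psi_c .$$
Every $c\in\mathcal G$ has $\sigma_c<1$. Order $\mathcal G$ arbitrarily, fix $c\in\mathcal G$, and let $\Psi'$ be the product of the factors preceding $\psi_c$.

Fix all coordinates outside $N_c$. Since there are no 4-cycles, each factor of $\Psi'$ now depends on at most one coordinate. Moreover, $\ln\psi_b$ ranges over an interval of length at most $2s_b\operatorname{artanh}\theta_b$. Thus $\Psi'$ is proportional to $\prod_{i\in N_c}(1+y_i\tanh\eta_i)$, where
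$$|\eta_i|\le\sum_{b\ne c:\ i\in N_b}s_b\operatorname{artanh}\theta_b .$$
On $[0,\infty)$, $\tanh$ is subadditive, and $\tanh(sx)\le s\tanh x$ for $s\ge1$. It follows that
$$|\tanh\eta_i|\le\sum_{b\ne c:\ i\in N_b}s_b\theta_b=t_i\sum_{b\ne c:\ i\in N_b}s_b\,\theta_{N_b\setminus N_c}.$$
So we can write $\tanh\eta_i=t_i\tau_i$ with $\sum_{i\in N_c}|\tau_i|\le\sigma_c$.

Apply Lemmas 2 and 3, use $\theta_c^2\le2\Phi(\theta_c)\ln2$, and average over the coordinates outside $N_c$. This gives
$$\mathbb E[\Psi'(\mathbf U)\psi_c(\mathbf U)]\le2^{-\Phi(\theta_c)(r_c-10s_c^2\sigma_c)}\,\mathbb E\Psi'(\mathbf U).$$
Iterate over $\mathcal G$. Since $\mathbb E\log_2\Psi(\mathbf B)=0$, inequality (10) yields
$$D(\mathbf t)\ge\sum_c\Phi(\theta_c)\,\big(r_c-10s_c^2\sigma_c\big)^+ .$$
Both sides are continuous in $\mathbf t$, so this holds on all of $[0,1]^n$.

Now average over $\mathbf t$. The variables $\theta_c$ and $\sigma_c$ depend on disjoint sets of coordinates, so they are independent. Jensen's inequality for $x^+$, together with (9), proves (8). ∎

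To obtain (5) from (4), note that $s_c\le k$ because the code is nonempty. There are at most $nd/k$ checks, and each has at most $kd$ neighbours. The subtracted terms therefore total at most $10nk^3d^2\gamma^{k-1}$.

## Appendix III: Proof of Theorem 2.3

Say that check $c$ *forces* bit $i$ at a codeword $\mathbf x$ if flipping $x_i$ violates $c$. Let $\alpha_{i,c}$ be the probability of this event at $\mathbf X$, and let $\alpha_i$ be the probability that some check forces $i$. Since $\mathbf X$ is uniform on all solutions, the entropy of $X_i$ given the other bits is $1-\alpha_i$. The chain rule gives $nR\ge\sum_i(1-\alpha_i)$, that is,
$$\sum_i\alpha_i\ge n(1-R). \tag{12}$$

*The bound involving $g_1$.* Let $d_i$ be the degree of bit $i$. For each $i$ with $\alpha_i>0$, choose a check $c$ with $\alpha_{i,c}\ge\alpha_i/d_i$. Put $N=N_c\setminus\{i\}$ and
$$F(\mathbf x)=\tfrac12\big(f_c(\mathbf x)|_{x_i=1}-f_c(\mathbf x)|_{x_i=-1}\big).$$
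This function depends only on the coordinates in $N$, and $|F|\le1$. At a codeword, $x_iF(\mathbf x)$ is the indicator that $c$ forces $i$. Lemma 1 therefore gives
$$\mathbb E\big[B_i\,F(\mathbf B\mathbf V)\chi_N(\mathbf V)\big]=\theta_c\,\alpha_{i,c}.$$
Let $M=\mathbb E[B_i|\mathbf B_N]$. Since $\mathbf V$ is independent of $\mathbf B$, the left side is at most $\mathbb E|M|$. By (1),
$$1-H(B_i|\mathbf B_N)=\mathbb E\,\Phi(|M|)\ge\frac{\theta_c^2\,\alpha_i^2}{2d_i^2\ln2}.$$

Expand $D(\mathbf t)$ by the chain rule in a uniformly random order of the bits. Every term is nonnegative, and $i$ comes last in $N_c$ with probability at least $1/k$. The average of $\theta_c^2$ over $\mathbf t$ is $g_1^{k_c}\ge g_1^k$. Hence
$$\mathbb E\,D(\mathbf t)\ge\frac{g_1^k}{2k\ln2}\sum_{i:\ \alpha_i>0}\frac{\alpha_i^2}{d_i^2}.$$
Hölder's inequality, with all sums over these $i$, gives
$$\Big(\sum_i\alpha_i\Big)^3\le\Big(\sum_i\frac{\alpha_i^2}{d_i^2}\Big)\Big(\sum_i\sqrt{\alpha_i}\,d_i\Big)^2 .$$
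The last sum is at most the number of edges, which is $an(1-R)$. By (12), it follows that $\sum_i\alpha_i^2/d_i^2\ge n(1-R)/a^2$. Substitution in (9) proves the first bound in (6).

*The bound involving $C$.* Mrs. Gerber's lemma [16] states that $x\mapsto h(\delta*h^{-1}(x))$ is convex on $[0,1]$, where $*$ denotes binary convolution. Comparison with the chord shows that a BSC with crossover probability $\delta$ conveys at most $1-h(\delta)$ times the entropy of its input. Averaging over $t_i$ gives $I(X_i;Y_i)\le C\,H(X_i)$ for every input distribution.

Let $O$ be the outputs at the other coordinates, through any memoryless channels. Then
$$I(\mathbf X;Y_i,O)=I(\mathbf X;O)+I(X_i;Y_i|O)\le I(\mathbf X;O)+C\,H(X_i|O).$$
The right side is the mutual information obtained when channel $i$ is replaced by a BEC of capacity $C$. Make this replacement at each coordinate in turn. If $T$ is the random set of unerased coordinates, we obtain
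$$nC-I(\mathbf X;\mathbf Y)\ge\mathbb E_T\big[\,|T|-H(\mathbf X_T)\big].$$

Expand $H(\mathbf X_T)$ by the chain rule in a uniformly random order. The right side is at least the expected number of bits in $T$ whose values are determined by the values of the preceding bits in $T$. If $c$ forces $i$ at $\mathbf X$, then $i$ is such a bit whenever $N_c\subseteq T$ and $i$ comes last in $N_c$. Given $\mathbf X$, this has probability $C^{k_c}/k_c\ge C^k/k$. By (12),
$$nC-I(\mathbf X;\mathbf Y)\ge n(1-R)\,\frac{C^k}{k},$$
which is the second bound in (6). ∎
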